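# Statistical inference from a single census for a branching population with local and nonlocal dispersal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a population in a bounded smooth niche of dimension $d\ge2$, modeled by a superprocess, that is, an SPDE with demographic noise of intensity $\sigma$. Its dispersal operator $L$ is the sum of a Neumann diffusion and a jump operator. The jump kernel is symmetric, bounded below, and subject to mild size and regularity conditions; spectral and integral fractional Laplacians are included. We prove that the laws of two such populations at a single time, given survival, are equivalent if the ratios $L/\sigma^2$ agree and mutually singular otherwise. For a Poisson census of known effort $n$, we obtain an explicit conditional likelihood for the presence–absence map, with an error bound in total variation. It yields an asymptotically normal estimator of the intensity of Lévy flights of known shape, whose rate is polynomial with probability arbitrarily close to one. For finite-dimensional linear families of Lipschitz perturbations of the kernel with invertible information matrix, the census is locally asymptotically mixed normal at rate $\sqrt{\log n}$, and the maximizer of our likelihood is efficient.

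## 1. Introduction

Dipierro and Valdinoci (Ref. 9) describe an ecological niche whose inhabitants combine Brownian motion with Lévy flights. Baltazar-Larios, Delgado-Vences and Peralta (Ref. 4) asked how the two types of dispersal can be learned from the population. They add Gaussian noise to the equation $\partial_tu=\theta\Delta u-\beta(-\Delta)^{1/2}u$ and estimate $\theta$ and $\beta$ from Fourier coefficients observed continuously in time. Their method needs the spectral fractional Laplacian, and they leave the other definitions open.

Field data are often much poorer than a trajectory: one list of places where the species was found. Moreover, the object of interest is the whole dispersal kernel, including its tail. Under additive noise even a complete trajectory on $[0,T]$ does not identify it. Indeed, let $h$ be a nonconstant Neumann eigenfunction. Adding $\vartheta h(x)h(y)$ to the spectral kernel changes the drift of one Ornstein–Uhlenbeck coefficient, so the law is replaced by an equivalent one.

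We show that the answer changes when the noise is that of births and deaths. Let $X_T$ be the population at the time of the census and $J$ the jump kernel. Recent jumps found small colonies, and the density of these colonies measures the *immigration rate*
$$m(y)=\int J(x,y)\,X_T(dx).$$
Thus a snapshot contains both a measure and its image under the unknown kernel. For $d\ge2$, kernels satisfying (J1)–(J3) below, and the unit of time in which $\sigma^2=2$, we prove the following.

- Away from a small pilot sample, the presence indicators of the quadrats are, given that sample, nearly independent Bernoulli variables with explicit parameters (Theorem 1).
- The fraction of occupied quadrats of volume $1/\log n$ converges to $1-e^{-m}$ (Theorem 2).
- Given survival, any two different pairs $(\theta,J)$ yield mutually singular snapshots, whatever the initial densities and the ages of the populations (Theorem 3). In an infinite-dimensional class containing the operator of Ref. 4, the snapshot almost surely singles out the kernel (Corollary 1).
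- The intensity of flights of known shape has an asymptotically normal estimator, with a polynomial rate outside an event of small probability (Theorem 4).
- For linear families of Lipschitz perturbations of $J$ with invertible information, the optimal rate is $\sqrt{\log n}$, and our estimator attains the optimal limit law (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 derives the likelihood and the estimators. Identifiability is treated in Section 5 and the limit laws in Section 6. Section 7 discusses growth terms and limitations. The standard facts (A1)–(A5) are collected in the Appendix.

## 2. Bibliographical comments

For linear SPDEs with additive noise, a coefficient can be recovered from a trajectory of finite length only if the order of its operator is high enough (Refs. 14 and 2). Dispersal densities have been estimated from the positions of two distinguishable generations in Ref. 12. Here there is one time, and the individuals carry no labels.

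For superprocesses with a fixed motion, Dawson (Ref. 7) showed that bounded growth rates give equivalent laws. Evans and Perkins (Ref. 10) gave conditions under which the initial state and the time can be changed with the same effect. The equivalence half of Theorem 3 is their argument; the singularity half is, to our knowledge, new. Jenkins (Ref. 17) studies the singularity of path laws of Wright–Fisher and Fleming–Viot processes.

The closest antecedent of our mechanism comes from genetics. The number of alleles in a sample of size $n$ estimates the mutation rate at speed $\sqrt{\log n}$ (Ewens, Ref. 11), and a Dirichlet process reveals its nonatomic base measure (Korwar and Hollander, Ref. 18). In those models colonies are atoms and the mutation rate is finite. In ours, colonies diffuse, and the Lévy flights have infinite rate, so that $m$ is not integrable on any ball. Jumps are known to spread the support of a superprocess everywhere (Refs. 10 and 15). The splitting into a killed part and immigrants in Lemma 1 is also a known device; see Ref. 13.

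Finally, the link $1-e^{-m}$ is the complementary log-log output of MaxEnt (Ref. 21), where $m$ is interpreted as abundance. In Theorem 2 it is the immigration rate.

## 3. Stochastic model

Let $\mathcal O\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. Put $d_x=\operatorname{dist}(x,\partial\mathcal O)$ and $\omega(x)=1+|\log d_x|$. Throughout, $J$ is symmetric and, for some $\alpha\in[1,2)$ and $c_0,C,A>0$:

**(J1)** $c_0\le J(x,y)\le C(\omega(x)+\omega(y))|x-y|^{-d-\alpha}$.

**(J2)** $J$ is locally Lipschitz off the diagonal, and $|\nabla J|\le C\min(|x-y|,d_x,d_y)^{-A}$.

**(J3)** $x\mapsto\int_{|z|<d_x/2}|z|\,|J(x,x+z)-J(x,x-z)|\,dz$ is locally bounded in $\mathcal O$.

For $\theta>0$ and $f\in H^1(\mathcal O)$, set
$$\mathcal E(f)=\theta\int|\nabla f|^2+\mathcal E_J(f),\qquad \mathcal E_J(f)=\frac12\iint|f(x)-f(y)|^2J(x,y)\,dx\,dy .$$
We have $\mathcal E_J(f)\le C\|f\|_{H^1}^2$. To see this, extend $f$ to $\mathbb R^d$ and combine Hölder's inequality with $\|f(\cdot+z)-f\|_{2+\epsilon}^2\le C|z|^{\alpha'}\|f\|^2_{H^1}$, which holds with some $\alpha'>\alpha$ for small $\epsilon$.

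Hence $\mathcal E$ is a regular Dirichlet form on $\overline{\mathcal O}$. It defines a conservative symmetric Hunt process, with generator $L=\theta\Delta+L_J$ and semigroup $P_t$. By (J3), every $f\in C_c^\infty(\mathcal O)$ is in the domain of $L$, with $L_Jf(x)=\mathrm{p.v.}\int(f(y)-f(x))J(x,y)\,dy$. If $\|\cdot\|_*$ denotes the norm dual to that of $H^1(\mathcal O)$, the spectral theorem gives
$$\int_0^T\|P_ag\|_2^2\,da\le C\|g\|_*^2. \tag{1}$$

For $s\in(0,1)$, three fractional Laplacians are covered.

a) The spectral one, with kernel $J_s^{\rm sp}=\frac{s}{\Gamma(1-s)}\int_0^\infty p_t\,t^{-1-s}dt$, where $p_t$ is the Neumann heat kernel.

b) The regional one, with kernel $c_{d,s}|x-y|^{-d-2s}$.

c) The integral one with the nonlocal Neumann condition of Ref. 9. By Ref. 1, its kernel is
$$c_{d,s}|x-y|^{-d-2s}+c_{d,s}\int_{\mathcal O^c}\frac{|x-z|^{-d-2s}|y-z|^{-d-2s}}{\int_{\mathcal O}|z-w|^{-d-2s}dw}\,dz .$$

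In a), conditions (J1) and (J2) follow from Gaussian bounds and interior gradient estimates. In c), (J1) follows from Proposition 2.1 of Ref. 3, and (J2) by differentiating the integral. All three kernels equal $c_{d,s}|x-y|^{-d-2s}$ plus a locally bounded function, which gives (J3). All three dominate $c|x-y|^{-d-2s}$.

The population is the Dawson–Watanabe superprocess
$$dX=LX\,dt+\sigma\sqrt X\,dW,\qquad X_0=U_0\,dx,\quad 0\le U_0\in L^\infty(\mathcal O),\quad U_0\neq0, \tag{2}$$
whose precise meaning is recalled in (A1). Its filtration is $(\mathcal F_t)$. A linear change of time turns $(L,\sigma^2)$ into $(2L/\sigma^2,2)$, so a snapshot can identify at most $L/\sigma^2$. **From now on $\sigma^2=2$.**

We fix $T>0$ and call $\{X_T\ne0\}$ *survival*. A *census of effort $n$* is a point process $\xi$ which, given the population, is Poisson with intensity $nX_T$. The effort is known, while $T$, $U_0$ and $\theta$ need not be.

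## 4. Statistical inference

**Notation.** We write $\mu(f)=\int f\,d\mu$ and $\mu J(y)=\int J(x,y)\mu(dx)$, so that $m=X_TJ$. We set $v_\lambda(a)=\lambda/(1+\lambda a)$. Constants $C,c>0$ may change from line to line. We often use $\mathbb EX_t\le C\,dx$.

Let $2\le k\le n/2$ and $0<r\le1$. Mark each individual of $\xi$ independently with probability $k/n$. The marked individuals form the *pilot sample* $\xi'$. Put
$$\widehat X=\xi'/k,\qquad \ell=\log(n/k).$$
A *quadrat* is a cube $Q$ of the grid $r\mathbb Z^d$ whose concentric dilate $5Q$ lies in $\mathcal O$. The cube containing $y$ is $Q(y)$. A quadrat is *remote* if $\xi'(3Q)=0$, and $\mathcal R$ is the set of remote quadrats. Finally,
$$Y_Q=\mathbf 1\{\xi(Q)>0\},\qquad \lambda_Q=\ell\int_Q\widehat XJ(y)\,dy .$$

### 4.1. The likelihood of a presence map

**Theorem 1.** *There are $C_1,C_2,c>0$, the last two depending only on $d$ and $A$, such that*
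$$\mathbb E\,d_{TV}\Big(\mathrm{Law}\big((Y_Q)_{Q\in\mathcal R}\mid\xi'\big),\ \bigotimes_{Q\in\mathcal R}\mathrm{Bernoulli}(1-e^{-\lambda_Q})\Big)\le C_1\Big(\frac{\log n}r\Big)^{C_2}k^{-c}.$$

Call a quantity *negligible* if it has a bound of this form. Set
$$a_0=k^{-1/3},\qquad \varrho=rk^{-\eta}/10,\qquad \delta=\varrho/(4\log n).$$
We shall meet finitely many bounds $C\delta^{-C}k^{-c}$ whose exponents do not depend on $\eta$. We fix $\eta>0$ so small that all of them are negligible. We may assume $a_0\le\min(T,\delta^3)$, because otherwise the constant $1$ is negligible.

Let $K(x,y)=J(x,y)$ if $|x-y|>\delta$, and $K(x,y)=c_0$ otherwise. We regard $K$ also as an integral operator and put $q=K1$. By (J1), $\|K\|_{L^4(\mathcal O^2)}+\|q\|_2\le C\delta^{-d-2}$.

The operator $L-K$ generates the motion with jump kernel $J-K$, killed at rate $q$. Let $P^0$ be its semigroup, $V^0$ its log-Laplace semigroup, and $X^0$ its superprocess started from $\mu=X_{T-a_0}$. The symbols $V$ and $R_a$ of (A1) refer to the original motion.

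**Lemma 1.** *Given $X^0$ and $\mathcal F_{T-a_0}$, let $(a_i,y_i,\nu_i)$ be a Poisson process with intensity*
$$\mathbf 1_{\{0<a<a_0\}}\,X^0_{a_0-a}K(y)\,da\,dy\,R_a(y,d\nu).$$
*Given $\mathcal F_{T-a_0}$, the measure $X^0_{a_0}+\sum_i\nu_i$ has the law of $X_T$. This holds for any symmetric $K\in L^2(\mathcal O^2)$ with $0\le K\le J$.*

*Proof.* For bounded $f\ge0$, the conditional Laplace functional of the sum is
$$\mathbb E_\mu\exp\Big(-X^0_{a_0}(f)-\int_0^{a_0}X^0_{a_0-a}(KV_af)\,da\Big).$$
Truncate $KV_af$ at height $j$. By (A1), the expectation becomes $e^{-\mu(w_{a_0})}$, where $w\ge0$ is the mild solution of $\partial_aw=(L-K)w-w^2+j\wedge KV_af$ with $w_0=f$. The function $V_af$ solves this equation without the truncation. Since the absorption term is monotone,
$$\|w_{a_0}-V_{a_0}f\|_2\le\int_0^{a_0}\|(KV_af-j)_+\|_2\,da\longrightarrow0\qquad(j\to\infty).$$
As $\mathbb E\mu\le C\,dx$, the limit is $e^{-\mu(V_{a_0}f)}$ almost surely. ∎

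We realize $X_T$ in this way and call $\nu_i$ a *colony* with root $y_i$. By (A1), $X^0_{a_0}$ is itself a sum of families with roots drawn from $\mu$, which we call *old families*.

Let $\mathcal O_r=\{d_x>r\}$. Let $S_x$ be the set of points $z$ such that $|z-x|>2\varrho$ and at least one of $x,z$ lies in $\mathcal O_r$.

**Lemma 2.** *Let $0\le b\le a_0$.*

*(a) $\mathbb E\|X^0_bK-\widehat XK\|_1\le C\delta^{-C}k^{-c}$. The same bound holds for $\mathbb E\|X_b^0H-\widehat XH\|_1$ if $H$ is a fixed Lipschitz kernel.*

*(b) The function $e_b(x)=P_b^0(x,S_x)$ satisfies $\|e_b\|_2^2\le\|e_b\|_1\le C\delta^{-d}n^{-4}$.*

*Proof.* (a) Compare $X_b^0(f)$ and $X_T(f)$ with $\mu(f)$ by (A1), and $\widehat X(f)$ with $X_T(f)$ by the Poisson variance. This gives
$$\mathbb E|X_b^0(f)-\widehat X(f)|\le C\big(\|P_b^0f-f\|_2+\|P_{a_0}f-f\|_2+\sqrt{a_0}\,\|f\|_2\big).$$
We take $f=K(\cdot,y)$ and integrate in $y$. For $\epsilon<\delta$, multiply $K$ by a Lipschitz cutoff which vanishes where $\min(d_x,d_y,\big||x-y|-\delta\big|)<\epsilon$ and equals one where this minimum exceeds $2\epsilon$. The result $K^\epsilon$ satisfies
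$$\|K-K^\epsilon\|_2\le C\delta^{-d-2}\epsilon^{1/4},\qquad \|K^\epsilon\|_{W^{1,\infty}}\le C\epsilon^{-C}.$$
We have $\|P_bg-g\|_2^2\le b\,\mathcal E(g)$, and likewise for $P^0$ with the form $\mathcal E(g)+\langle g,Kg\rangle$. The integral is therefore at most $C\delta^{-d-2}\epsilon^{1/4}+C\sqrt{a_0}\,\epsilon^{-C}$. Choose $\epsilon=\delta a_0^c$ with $c$ small. For $H$, no cutoff is needed.

(b) We use Davies' method (see Ref. 6). Let $B\subset\mathcal O_r$ have diameter at most $\delta$, and put $\psi=(\operatorname{dist}(\cdot,B)\wedge\varrho)/\delta$. The form of $L-K$, evaluated at the pair $(e^\psi g,e^{-\psi}g)$, is at least $-D\|g\|_2^2$, where
$$D=\theta\|\nabla\psi\|_\infty^2+\sup_x\int\big(\cosh(\psi(x)-\psi(z))-1\big)(J-K)(x,z)\,dz .$$
Only pairs with $|x-z|\le\delta$ and $d_x,d_z\ge r/2$ contribute, so $D\le C\delta^{-3}$. Hence $\|e^{-\psi}P_b^0e^\psi\|_{2\to2}\le e^{bD}\le C$, and
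$$\langle\mathbf 1_B,P_b^0\mathbf 1_{\{\operatorname{dist}(\cdot,B)\ge\varrho\}}\rangle\le Ce^{-\varrho/\delta}=Cn^{-4}.$$
Cover $\mathcal O_r$ by $C\delta^{-d}$ such sets and use the symmetry of $P^0$. ∎

*Proof of Theorem 1.* Call a colony *hidden* if it contributes to $\xi$ but not to $\xi'$. Let $\mathcal G$ be generated by $\mathcal F_{T-a_0}$, the path $X^0$, the marked sample of $X^0_{a_0}$, and the ages, roots and marked samples of the colonies that contribute to $\xi'$. Then $\xi'$ is $\mathcal G$-measurable.

Given $\mathcal G$, the roots of the hidden colonies form a Poisson process $N$ with intensity
$$\kappa(y)=\int_0^{a_0}\big(v_n(a)-v_k(a)\big)X^0_{a_0-a}K(y)\,da .$$
Since $\int_0^{a_0}(v_n-v_k)=\ell+O(1/(ka_0))$, Lemma 2(a) shows that
$$\mathbb E\|\kappa-\ell\widehat XK\|_1\quad\text{is negligible.} \tag{3}$$
For remote $Q$ we have $\widehat XK=\widehat XJ$ on $2Q$. It therefore suffices to prove that, outside an event of negligible probability,
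$$Y_Q=\mathbf 1\{N(Q)>0\}\quad\text{for all }Q\in\mathcal R. \tag{4}$$
We discard four events, bounding each by an expected number of occurrences.

(i) *An old family contributes to $\xi$ but not to $\xi'$.* The expected number is at most $C\int(V^0_{a_0}n-V^0_{a_0}k)$. Since $V^0_{1/k}n\le k$, we have $V^0_{a_0}k\ge V^0_{a_0+1/k}n$. Moreover $V^0_an\le1/a$ and
$$-\frac d{da}\int V_a^0n=\int\big(qV_a^0n+(V_a^0n)^2\big).$$
This gives the bound $Ck^{-1}(\|q\|_1a_0^{-1}+a_0^{-2})$.

(ii) *An old family with root $x$ has a sampled individual in $S_x$.* The expected number is at most $Cn\|e_{a_0}\|_1$.

(iii) *A colony with root $y$ has a sampled individual in $S_y$.* For $0\le f\le n$, Duhamel's formula gives
$$V_af\le P_a^0f+\int_0^av_n(b)P^0_{a-b}q\,db .$$
By a monotone class argument, this holds off a null set that does not depend on $f$. Apply it at $y$ with $f=n\mathbf 1_{S_y}$, and use $\mathbb EX^0_bK\le Cq$. The expected number is at most
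$$C\int_0^{a_0}\|q\|_2\big(n\|e_a\|_2+\|q\|_2\log(1+n)\big)\,da\le C\delta^{-C}a_0 .$$

(iv) *A point of $N$ lies within $2\varrho$ of the boundary of a remote quadrat.* This region is $\mathcal G$-measurable and has volume at most $Ck^{-\eta}$. On it, $\widehat XK\le Cr^{-d-3}\widehat X(\omega)$. By (3), the expected number is negligible.

Suppose that none of these events occurs, and let $Q$ be remote. If $N(Q)>0$, then (iii) and (iv) give $Y_Q=1$. Conversely, take a sampled individual in $Q$. By (ii) and (iii), the root of its family or colony is within $2\varrho$ of it. That root lies in $\mathcal O_r$, so all sampled members lie in $3Q$, and none of them is marked. By (i) they form a hidden colony, and by (iv) its root is in $Q$. This proves (4). ∎

The proof gives the same bound with conditioning on $\mathcal G$.

### 4.2. Estimators and Fisher's information

**Intensity of the flights.** Let $J=\beta J_*$, where $J_*$ is known and $J_*\ge c|x-y|^{-d-2s}$ for some $s\in(0,1)$. Take $k=\sqrt n$ and $r=n^{-\epsilon_0}$, with $\epsilon_0>0$ so small that the bound in Theorem 1 tends to zero. Write $\lambda_Q=\beta\lambda_Q^*$, and let $\mathcal R_*$ consist of the remote quadrats with $\lambda_Q^*\le1/\log n$. Define $\widehat\beta_n$ and $\mathcal I_n$ by
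$$\sum_{Q\in\mathcal R_*}\big(1-e^{-\widehat\beta_n\lambda_Q^*}\big)=\sum_{Q\in\mathcal R_*}Y_Q,\qquad \mathcal I_n=\sum_{Q\in\mathcal R_*}\lambda_Q^* . \tag{5}$$

**Shape of the kernel.** Let $H=(H_1,\dots,H_p)$ be symmetric Lipschitz functions on $\mathcal O^2$. Consider the known family $J_\vartheta=J+\vartheta\cdot H$ on the open convex set $\Theta=\{\vartheta:\inf J_\vartheta>0\}$. Take
$$k=\exp\big((\log\log n)^2\big),\qquad r=1/\log n. \tag{6}$$
The bound in Theorem 1 tends to zero, and $\ell/\log n\to1$. Let $\widehat\vartheta_n$ maximize the concave function
$$\Lambda_n(\vartheta)=\sum_{Q\in\mathcal R}\Big[Y_Q\log\big(1-e^{-\lambda_Q(\vartheta)}\big)-(1-Y_Q)\lambda_Q(\vartheta)\Big],$$
which we set to zero if $\xi'=0$. Both estimators are defined arbitrarily when no solution exists.

At the true value $\vartheta_0$, the information per unit of $\log n$ will be the random matrix
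$$I=\int_{\mathcal O}\frac{(X_TH)(X_TH)^{\top}}{X_TJ_{\vartheta_0}}\,dy\qquad(0/0=0). \tag{7}$$

## 5. Consistency and identifiability

**Theorem 2.** *Almost surely, $m<\infty$ almost everywhere. Let $E_n$ be the union of the quadrats of volume $1/\log n$ that contain an individual of the census. For every Borel set $B\subset\mathcal O$,*
$$|E_n\cap B|\longrightarrow\int_B\big(1-e^{-m(y)}\big)\,dy\quad\text{in probability.}$$

**Theorem 3.** *Let $(\theta,J,U_0,T)$ and $(\theta',J',U_0',T')$ satisfy the assumptions of Section 3 on the same domain. Given survival, the laws of $X_T$ and $X'_{T'}$ are equivalent if $(\theta,J)=(\theta',J')$, and mutually singular otherwise.*

The first lemma says that the population is extremely thin around a typical point. Its test function adapts the removable singularity argument of Brezis and Friedman (Ref. 5). Put $\varepsilon_2(\rho)=1/\log(1/\rho)$, and $\varepsilon_d(\rho)=\sqrt\rho$ for $d\ge3$.

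**Lemma 3.** *Uniformly for $y$ in a compact subset of $\mathcal O$, for small $\rho$ and all $\lambda>0$,*
$$1-\mathbb Ee^{-\lambda X_T(B(y,\rho))}\le C\varepsilon_d(\rho)+C\rho^{1-\alpha/2}\log(1+\lambda). \tag{8}$$
*For each $y\in\mathcal O$, almost surely $X_T(B(y,\rho))\le\exp(-\rho^{-c})$ for all small $\rho$. In particular,*
$$\int\omega(x)|x-y|^{-d-2}X_T(dx)<\infty\quad\text{a.s.} \tag{9}$$

*Proof.* Let $w_a=V_a(\lambda\mathbf 1_{B(y,\rho)})$, so that $w_a\le v_\lambda(a)$. The left side of (8) is at most $C\int w_T$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $b=a+|x-y|^2$, set
$$\phi(a,x)=\chi\Big(\frac{\log b}{\log\rho}\Big)^4,\qquad \Gamma(a,x)=\frac{\mathbf 1_{\{\rho^2\le b\le\rho\}}}{b\log(1/\rho)} .$$
Then $\phi=0$ for $b\le\rho^2$, $\phi=1$ for $b\ge\rho$, and $|\partial_a\phi|+|D^2\phi|\le C\phi^{1/2}\Gamma$. Since $w_0\phi(0,\cdot)=0$, testing the equation of $w$ against $\phi$ gives
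$$\int w_T+\iint w^2\phi=\iint w\,(\partial_a+\theta\Delta)\phi+\iint w\,L_J\phi .$$
By Young's inequality, the first term on the right is at most $\iint w^2\phi+C\iint\Gamma^2$. Since $d\ge2$,
$$\iint\Gamma^2=\frac C{\log^2\rho}\int_{\rho^2}^\rho b^{d/2-2}\,db\le C\varepsilon_d(\rho).$$

The function $\psi=1-\phi(a,\cdot)$ is supported in $\overline B(y,\sqrt\rho)$. It satisfies $\|\psi\|_1\le C\rho$, $\|\nabla\psi\|_1\le C\sqrt\rho$ and $\|D^2\psi\|_1\le C$. Splitting the jumps at length $\sqrt\rho$ and using (J1) and (J3), we get
$$\|L_J\psi\|_1\le C\big(\rho^{-\alpha/2}\|\psi\|_1+\|\nabla\psi\|_1+\rho^{1-\alpha/2}\|D^2\psi\|_1\big)\le C\rho^{1-\alpha/2}.$$
As $\int_0^\rho v_\lambda\le\log(1+\lambda)$, this proves (8).

Now take $\rho_j=\exp(-2^j)$ and $\lambda_j=\exp(\rho_j^{-2c})$, where $4c=1-\alpha/2$. By (8), $\mathbb P(X_T(B(y,\rho_j))>1/\lambda_j)\le C2^{-j}$. The Borel–Cantelli lemma and $\rho_{j+1}=\rho_j^2$ give the second claim. Finally, (9) follows because $\mathbb EX_T(\omega)<\infty$. ∎

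**Lemma 4.** *Suppose that $k\to\infty$, $r\to0$ and $\log k=O(\log^2r)$. For each $y\in\mathcal O$, we have $\mathbb P(Q(y)\in\mathcal R)\to1$, and both $\widehat XK(y)$ and $r^{-d}\int_{Q(y)}\widehat XJ$ converge in probability to $m(y)$.*

*Proof.* By Lemma 3, $kX_T(3Q(y))\to0$ almost surely, which gives the first claim. When $Q(y)$ is remote, the two quantities have the form $\widehat X(f_n)$, with
$$f_n(x)=K(x,y)\quad\text{or}\quad f_n(x)=\mathbf 1_{\{x\notin3Q(y)\}}\,r^{-d}\int_{Q(y)}J(x,z)\,dz .$$
In both cases $f_n\to J(\cdot,y)$ off $y$, and $f_n$ is dominated by a multiple of the integrand in (9). Hence $\mathbb E[\widehat X(|f_n-J(\cdot,y)|)\mid X_T]\to0$. Also, $\widehat X(J(\cdot,y))\to m(y)$ by the law of large numbers given $X_T$. ∎

*Proof of Theorem 2.* Finiteness follows from (9) and Fubini's theorem. Take $k$ as in (6) and $r=(\log n)^{-1/d}$. By Lemma 4, the volume not covered by remote quadrats tends to zero, and $\lambda_{Q(y)}\to m(y)$ in probability.

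Under the product law of Theorem 1, the sum $\sum_{Q\in\mathcal R}|Q\cap B|Y_Q$ has variance at most $r^d|\mathcal O|$. Its mean tends to $\int_B(1-e^{-m})$ by bounded convergence. ∎

Since $m\ge c_0X_T(1)$, Theorem 2 implies that $X_T$ almost surely charges every ball on survival.

**Lemma 5.** *Let $f$ be Borel, continuous and nonvanishing on some ball, with $X_T(|f|)<\infty$ a.s. Then $X_T(f)\ne0$ almost surely on survival.*

*Proof.* Choose a continuous $\varphi\ge0$, not identically zero and supported in that ball. Then $X_T(\varphi f)\ne0$ on survival.

Write $X_T=\sum\nu_i$ as the sum of its families of age $a$, with roots $x_i$. As $a\to0$, we have $\max_i\nu_i(1)\to0$ in probability by (A1), and
$$\mathbb E\sum_i\nu_i(|\varphi-\varphi(x_i)|)\le C\iint|\varphi(z)-\varphi(x)|\,P_a(x,dz)\,dx\to0 .$$
The quantity $X_T(|f|\mathbf 1_{\{|f|>M\}})$ does not depend on $a$ and tends to zero as $M\to\infty$. Truncating $f$, we deduce that, in probability,
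$$\max_i\nu_i(|f|)\to0,\qquad \sum_i\varphi(x_i)\nu_i(f)\to X_T(\varphi f).$$
So, on survival, the number of families with $\nu_i(f)\ne0$ tends to infinity in probability.

Given $\mathcal F_{T-a}$, this number is Poisson with some mean $\zeta_a$. Therefore $\zeta_a\to\infty$ in probability on survival. Moreover, $X_T(f)$ is conditionally compound Poisson with jump intensity $\zeta_a$. By (A4),
$$\mathbb P(X_T(f)=0,\,X_T\ne0)\le CM^{-1/2}+\mathbb P(\zeta_a<M,\,X_T\ne0).$$
Let $a\to0$ and then $M\to\infty$. ∎

*Proof of Theorem 3.* Let $\Pi$ be the largest measure on the set of nonzero populations that is dominated by both laws. Singularity means that $\Pi=0$. If a statistic converges in probability under both laws to functions of the population, the two limits agree $\Pi$-almost everywhere.

*Different kernels.* Apply Theorem 2 to a countable generating class of sets $B$. It shows that, for $\Pi$-almost every $\mu$, we have $\mu J=\mu J'$ almost everywhere.

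If $J\ne J'$, then $(J-J')(\cdot,y)$ is not identically zero for $y$ in some open set. By (9), Lemma 5 applies to this function for each such $y$. By Fubini's theorem, almost surely on survival, $X_TJ\ne X_TJ'$ on a set of positive measure. Hence $\Pi=0$.

*Different diffusivities.* Fix a real $0\ne\chi\in C_c^\infty(\mathcal O)$, and set
$$f_j(x)=\chi(x)e^{i2^jx_1},\qquad g_j=Lf_j+\theta4^jf_j .$$
The functions $\Delta f_j+4^jf_j$ are bounded in $\|\cdot\|_*$, and $\|L_Jf_j\|_*^2\le C\mathcal E_J(f_j)\le C2^{\alpha j}$. Moreover,
$$P_af_j-e^{-\theta4^ja}f_j=\int_0^ae^{-\theta4^j(a-b)}P_bg_j\,db .$$
Young's convolution inequality and (1) give
$$\int_0^T\|P_af_j-e^{-\theta4^ja}f_j\|_2^2\,da\le C16^{-j}2^{\alpha j}=o(4^{-j}).$$
Since $\|P_af_j\|_2$ decreases in $a$, also $\|P_Tf_j\|_2^2=o(4^{-j})$. By (A1),
$$\mathbb E|X_T(f_j)-Z_j|^2=o(4^{-j}),\qquad Z_j=\int_0^T\!\!\int e^{-\theta4^j(T-t)}f_j(x)\,M(dt,dx).$$

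By the Burkholder inequality, $4^j|Z_j|^2$ is bounded in $L^2$. By the Itô isometry, for each $t<T$,
$$\mathbb E[4^j|Z_j|^2\mid\mathcal F_t]\to\theta^{-1}\mathbb E[X_T(\chi^2)\mid\mathcal F_t]\quad\text{in }L^1 .$$
All these variables are $\mathcal F_{T-}$-measurable, so $4^j|Z_j|^2\to X_T(\chi^2)/\theta$ weakly in $L^2$.

Apply the Banach–Saks theorem to both models at once. Along a common subsequence, the Cesàro means of $4^j|\mu(f_j)|^2$ converge in probability to $\mu(\chi^2)/\theta$ under the first law and to $\mu(\chi^2)/\theta'$ under the second. Since $\mu(\chi^2)>0$ for $\Pi$-almost every $\mu$, $\theta\ne\theta'$ forces $\Pi=0$.

*Equal operators* (cf. Ref. 10). Fix $a<\min(T,T')$. Then $X_T$ is a sum of independent families with laws $aR_a(x_i,\cdot)$. Their roots $x_i$ form a census of effort $1/a$ of $X_{T-a}$.

By (A2), every number $j\ge1$ of roots has positive probability. After the last splitting, the $j$ particles move independently. The kernel $P_t$ has a density by Nash's inequality. It dominates a multiple of Lebesgue measure because $J\ge c_0$ and Lebesgue measure is invariant. So the law of the $j$ roots is equivalent to Lebesgue measure on $\mathcal O^j$. The same description holds for $X'_{T'}$, with the same $R_a$. ∎

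Theorem 3 separates kernels two at a time. In the following class, all the alternatives are excluded at once.

**Corollary 1.** *Consider the kernels $\beta J^{\rm sp}_s+\int p_t\,\pi(dt)$, where $\beta>0$, $s\in(0,1)$ and $\pi$ is a finite measure on $(0,\infty)$. If $J$ is one of them, then almost surely on survival it is the only one satisfying $X_TJ=m$ almost everywhere. In particular, $J$ is a function of the snapshot.*

*Proof.* These kernels satisfy (J1)–(J3), as in example a). Let $(h_j)$ be an orthonormal basis of Neumann eigenfunctions. Almost surely on survival, $X_T$ charges a fixed ball $B\Subset\mathcal O$, and $X_T(h_j)\ne0$ for all $j$ by Lemma 5. Suppose that $X_TJ'=X_TJ$ almost everywhere.

The contributions of $\pi$ and $\pi'$ are integrable in $y$. If $(\beta,s)\ne(\beta',s')$, then, up to sign, $\beta J_s^{\rm sp}-\beta'J_{s'}^{\rm sp}\ge c|x-y|^{-d}-C$ for $y\in B$. This contribution has infinite integral over $B$, which is a contradiction.

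Hence $J-J'=\int p_t\,(\pi-\pi')(dt)$. This operator is diagonal in the basis $(h_j)$, with eigenvalues $b_j$, say. Integrating $X_T(J-J')=0$ against $h_j$ gives $b_jX_T(h_j)=0$. Thus $J=J'$. The last claim follows from Theorem 2. ∎

## 6. Asymptotic normality and efficiency

### 6.1. The intensity of the flights

**Theorem 4.** *In the setting of (5), conditionally on survival,*
$$\sqrt{\mathcal I_n}\,(\widehat\beta_n-\beta)\Rightarrow\mathcal N(0,\beta).$$
*Moreover,* $\ \lim_{\gamma\downarrow0}\liminf_{n\to\infty}\mathbb P(\mathcal I_n\ge n^\gamma\mid X_T\ne0)=1$.

*Proof.* We start with the second claim. Fix balls $D'\Subset D\Subset\mathcal O$, and let $D_n=\{y\in D:Q(y)\notin\mathcal R_*\}$.

For a quadrat meeting $D$, (J1) gives $\mathbb E[\lambda_Q^*;Q\in\mathcal R]\le Cr^{d-\alpha}\log n$. Combine Markov's inequality with (8), taken with $\lambda=k$ and radius $3\sqrt d\,r$. Uniformly in $y\in D$, we obtain
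$$\mathbb P(y\in D_n)\le C/\log n\quad(d=2),\qquad \mathbb P(y\in D_n)\le Cn^{-c}\quad(d\ge3).$$

Let $\rho=n^{-\gamma}$ with $\gamma$ small, and put $F(y)=\rho^{-d}\widehat X(B(y,\rho))$. By (A1) and (1),
$$\mathbb EF(y)^2\le C+C\rho^{-2d}\|\mathbf 1_{B(y,\rho)}\|_*^2+C\rho^{-d}/k .$$
This is $O(\log(1/\rho))$ for $d=2$, and $O(\rho^{-d})$ in every dimension. By Cauchy–Schwarz, $\limsup_n\mathbb E\int_{D_n}F\le C\sqrt\gamma$ for small $\gamma$.

On the other hand, $\int_DF\ge c\widehat X(D')$, and $\widehat X(D')\to X_T(D')$, which is positive on survival. Thus, for small $\gamma$, the integral $\int_{D\setminus D_n}F$ exceeds a positive constant with conditional probability close to one. The claim follows from
$$\mathcal I_n\ge\int_{D\setminus D_n}\widehat XJ_*\ge c\rho^{-2s}\int_{D\setminus D_n}F .$$
In particular, $\mathcal I_n\to\infty$ in probability on survival.

Survival and $\{\xi'\ne0\}$ differ by an event of vanishing probability, so we may use the product law of Theorem 1. Let $\Psi(b)=\sum_{\mathcal R_*}(1-e^{-b\lambda_Q^*})$. The sum $\sum_{\mathcal R_*}Y_Q$ has mean $\Psi(\beta)$ and variance $\beta\mathcal I_n(1+o(1))$. It is asymptotically normal by the Berry–Esseen theorem, applied given $\xi'$. Finally, $\Psi$ is increasing and $\Psi'=\mathcal I_n(1+o(1))$ uniformly on bounded sets. Inverting $\Psi$ completes the proof. ∎

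### 6.2. The shape of the kernel

Let $\mathbb P^n_\vartheta$ be the law of $(\xi,\xi')$ under $J_\vartheta$, with $\theta$, $U_0$ and $T$ fixed. The marking does not involve $\vartheta$, so the likelihood ratios are those of the complete census $\xi$, with its exact positions.

**Theorem 5.** *Assume (6), and let $I$ be given by (7). There are statistics $W_n$ and $I_n$ such that, under $\vartheta_0$, $I_n\to I$ in probability and $(W_n,I)\Rightarrow(I^{1/2}\mathcal N,I)$, with $\mathcal N$ standard normal and independent of $I$. For every $u\in\mathbb R^p$, both*
$$\log\frac{d\mathbb P^n_{\vartheta_0+u/\sqrt\ell}}{d\mathbb P^n_{\vartheta_0}}\qquad\text{and}\qquad\Lambda_n(\vartheta_0+u/\sqrt\ell)-\Lambda_n(\vartheta_0)$$
*are equal to $u\cdot W_n-\frac12u^\top I_nu+o_P(1)$. On the event $\{\det I>0\}$,*
$$\sqrt{\log n}\,(\widehat\vartheta_n-\vartheta_0)=I^{-1}W_n+o_P(1). \tag{10}$$

Suppose that $\det I>0$ almost surely on survival. The probability of $\{\xi\ne0\}$ does not depend on $\vartheta$, and the experiments conditioned on this event are locally asymptotically mixed normal. By the convolution theorem (Ref. 16), the limit law of any regular estimator is, given $I$, the convolution of $\mathcal N(0,I^{-1})$ with another law. By (10), $\widehat\vartheta_n$ is efficient.

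By Lemma 5, the condition on $I$ holds if $p=1$ and $H\ne0$. It also holds if $H_i=\varphi_i\otimes\varphi_i$ with linearly independent Lipschitz functions $\varphi_i$. This covers the perturbation $h\otimes h$ of the Introduction.

*Proof.* We may take $\vartheta_0=0$. Put $\tau=u/\sqrt\ell$ and $K_\tau=K+\tau\cdot H$. For large $n$ we have $|\tau\cdot H|\le c_0/2$.

**Step 1. Reduction to a Poisson experiment.** The motion with kernel $J_\tau$ is the motion with kernel $J-c_0$, interlaced with jumps of bounded density $c_0+\tau\cdot H$. Starting from $\mathbb P_\tau^n$, we make five changes, each of which costs $o(1)$ in total variation.

(a) Replace $J_\tau$ by $J$ during $[0,T-a_0]$. For the particle system of (A2), the relative entropy of this change is at most $C|\tau|^2$ times the expected total length of the tree in that interval. It is therefore at most
$$C|\tau|^2\int_{a_0}^Tv_n\le C\,\frac{\log k}\ell\to0 .$$

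(b) Apply Lemma 1 to $J_\tau$ and $K_\tau$. The killed motion has jump kernel $J-K$ and killing rate $q+\tau\cdot H1$. Replace this rate by $q$. By (A3), the relative entropy is $O(|\tau|^2)$.

(c) The sampled colonies of age $a$ and root $y$ have intensity $v_n(a)X^0_{a_0-a}K_\tau(y)$. The sample of each is produced by the one-ancestor system of (A2), whose expected length is $v_n(a)^{-1}\int_0^av_n$. Run these systems with $J$ in place of $J_\tau$. Under the natural coupling, discrepancies occur at a bounded rate per particle. The cost is at most $Ca_0\|q\|_1\log n\to0$.

(d) For the colonies that contribute to $\xi'$, replace $K_\tau$ by $K$ in the intensity. By (A4) and $K\ge c_0$, the relative entropy is at most
$$\mathbb E\int_0^{a_0}v_k(a)\int\frac{(\tau\cdot X^0_{a_0-a}H)^2}{X^0_{a_0-a}K}\,dy\,da\le C\,\frac{\log k}\ell\to0 .$$
The variables generating $\mathcal G$ now have their law under $\vartheta=0$.

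(e) For the hidden colonies, replace $X^0_{a_0-a}K_\tau$ by $\ell\widehat XK_\tau/\int_0^{a_0}(v_n-v_k)$. By Lemma 2(a) and (A4), the cost is negligible, as in (3).

Call the resulting law $\mathbb Q_u$. For $u=0$ only (e) has an effect, so (4) holds with $\mathbb Q_0$-probability tending to one.

Under $\mathbb Q_u$, the process $N$ is Poisson given $\mathcal G$, with intensity $\ell\widehat XK_\tau$. No other part of the construction depends on $u$. With $G=\widehat XH/\widehat XK$, we get
$$\frac{d\mathbb Q_u}{d\mathbb Q_0}=\exp\Big(-\ell\int\tau\cdot\widehat XH\Big)\prod_{y\in N}\big(1+\tau\cdot G(y)\big). \tag{11}$$

**Step 2. Expansion.** We have $|G|\le C$ and $|G|\,\widehat XK\le C\widehat X(1)$. Set
$$\widetilde W_n=\ell^{-1/2}\int G\,(dN-\ell\widehat XK\,dy),\qquad \widetilde I_n=\int GG^\top\widehat XK\,dy .$$
By Lemma 4 and bounded convergence, $\widetilde I_n\to I$ in probability.

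We work under $\mathbb Q_0$, conditionally on $\mathcal G$. The variable $\int(\tau\cdot G)^2dN$ has mean $u^\top\widetilde I_nu$ and variance $O(\widehat X(1)/\ell)$. Expanding the logarithm in (11) gives
$$\log\frac{d\mathbb Q_u}{d\mathbb Q_0}=u\cdot\widetilde W_n-\tfrac12u^\top\widetilde I_nu+o_P(1). \tag{12}$$
The Poisson exponential formula yields
$$\mathbb E[e^{iu\cdot\widetilde W_n}\mid\mathcal G]=e^{-\frac12u^\top\widetilde I_nu+o_P(1)},\qquad \mathbb E\Big[\Big(\frac{d\mathbb Q_u}{d\mathbb Q_0}\Big)^2\Bigm|\mathcal G\Big]=e^{u^\top\widetilde I_nu}.$$
The first identity gives the mixed normal limit. Since $\widetilde I_n$ is tight and the ratios (11) have conditional mean one, the second shows that these ratios are uniformly integrable.

**Step 3. The expansion is observable.** For $Q\in\mathcal R$, put $g_Q=\int_Q\widehat XH\big/\int_Q\widehat XJ$, and define
$$W_n=\ell^{-1/2}\sum_{Q\in\mathcal R}g_Q\big(Y_Q-1+e^{-\lambda_Q}\big),\qquad I_n=\ell^{-1}\sum_{Q\in\mathcal R}g_Qg_Q^\top\lambda_Q .$$
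By Lemma 4, $I_n\to I$ in probability.

The vector $g_Q$ is the average of $G$ over $Q$ with weight $\widehat XK$. Therefore
$$\widetilde W_n-\ell^{-1/2}\sum_{Q\in\mathcal R}g_Q\big(N(Q)-\lambda_Q\big)$$
is conditionally centered, with covariance $\widetilde I_n-I_n\to0$.

Next, the variance of $(N(Q)-1)_+$ is at most $\min(\lambda_Q,\lambda_Q^2)$. Replacing $N(Q)$ by $\mathbf 1\{N(Q)>0\}$ and recentering produces an error whose conditional second moment is at most
$$C\widehat X(1)\int\mathbf 1_{\{Q(y)\in\mathcal R\}}\min(1,\lambda_{Q(y)})\,dy .$$
This tends to zero by Lemma 4, because $\ell r^d\to0$. By (4), we conclude that $\widetilde W_n-W_n\to0$. Thus (12) holds with $(W_n,I_n)$, which are functions of $(\xi,\xi')$.

**Step 4. Conclusion.** Apply (A5) to the $\sigma$-field generated by $(\xi,\xi')$. Together with Step 1, this gives the expansion of the likelihood ratio of the census.

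Apply (A5) also to the $\sigma$-field generated by $\mathcal G$ and the indicators $\mathbf 1\{N(Q)>0\}$, $Q\in\mathcal R$. There the likelihood ratio is that of independent Bernoulli variables. When (4) holds, it equals $\exp(\Lambda_n(\tau)-\Lambda_n(0))$. This gives the second expansion.

The concave functions $u\mapsto\Lambda_n(u/\sqrt\ell)-\Lambda_n(0)-u\cdot W_n$ converge pointwise in probability to $-\frac12u^\top Iu$. By the convexity lemma (Ref. 22), the convergence is locally uniform. On $\{\det I>0\}$ the limit is strictly concave, and $W_n$ is tight. Hence a maximizer exists with probability tending to one on this event, and it satisfies (10). ∎

## 7. Concluding remarks

Demographic noise makes the dispersal operator identifiable, up to the unit of time, from one snapshot. The method uses no diagonalization, so it treats the three fractional Laplacians alike.

Habitat quality and competition need not be known. Add to (2) a bounded growth rate depending predictably on the population. By (A3), the new law is equivalent to the old one and has a continuous density martingale $D_t$. The variables $D_{T-a_0}$ are $\mathcal G$-measurable and converge to $D_T$ in $L^1$. So the left side of Theorem 1 still tends to zero for our choices of $k$ and $r$. The other ingredients of Theorems 2–4 and Corollary 1 are preserved by equivalence, and these results remain true.

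Several questions remain open. We have not treated $d=1$ or nonsymmetric kernels. For general kernels we prove pairwise singularity; simultaneous reconstruction is proved only in the class of Corollary 1. We give no rate for $\theta$ or $s$, and we do not claim that the exponent in Theorem 4 is optimal. By Theorem 5, the slow rate $\sqrt{\log n}$ for the Lipschitz part of the kernel cannot be improved.

## Appendix A. Some useful results

**(A1) Superprocesses** (Refs. 19 and 20). For a Borel right motion, possibly killed, the superprocess with $\sigma^2=2$ is characterized by $\mathbb E_\mu e^{-X_t(f)}=e^{-\mu(V_tf)}$ for bounded $f\ge0$. Here $w_t=V_tf$ is the mild solution of $\partial_tw=Lw-w^2$, $w_0=f$. Adding a bounded source $g_t\ge0$ to this equation gives the Laplace functional of $X_t(f)+\int_0^tX_{t-a}(g_a)\,da$. Moreover,
$$X_t(f)=\mu(P_tf)+\int_0^t\!\!\int P_{t-b}f(x)\,M(db,dx),$$
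where $M$ is a continuous orthogonal martingale measure with intensity $2X_b(dx)\,db$.

There are finite measures $R_a(x,\cdot)$ on the nonzero measures such that
$$V_af(x)=\int(1-e^{-\nu(f)})R_a(x,d\nu),\qquad P_af(x)=\int\nu(f)R_a(x,d\nu).$$
Given $\mathcal F_{t-a}$, the measure $X_t$ is the sum of the *families* $\nu_i$ of a Poisson process $(x_i,\nu_i)$ with intensity $X_{t-a}(dx)R_a(x,d\nu)$. Without killing, $V_a\lambda=v_\lambda(a)$, and under the probability $aR_a(x,\cdot)$ the mass $\nu(1)$ is exponential with mean $a$.

**(A2) Ancestors of a census** (cf. Ref. 8). Let particles follow the conservative motion and split in two at rate $v_n(T-t)$ at time $t$. Started from a Poisson process of intensity $v_n(T)U_0$, they have at time $T$ the law of $\xi$. Their mean number at time $t$ is $v_n(T-t)\|U_0\|_1$. Started from one particle at $y$ at time $T-a$, they have the law of the sample of a family under $R_a(y,\cdot)$, conditioned to be nonempty.

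Indeed, for $0\le g\le1$, the function $w_a=1-V_a(ng)/v_n(a)$ solves the generating function equation $\partial_aw=Lw+v_n(w^2-w)$, $w_0=1-g$. The same computation applies if the kernel is switched at a fixed time.

**(A3) Dawson's Girsanov theorem** (Refs. 7 and 20). Adding a bounded predictable growth rate $g$ gives an equivalent law on $[0,T]$. Its density is the stochastic exponential of $\frac12\iint g\,dM$. The relative entropy of the original law with respect to the new one is $\frac14\mathbb E\int_0^TX_t(g_t^2)\,dt$.

**(A4) Poisson laws.** The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. The relative entropy of the process with intensity $(1+\epsilon)\kappa$ with respect to the one with intensity $\kappa$ is at most $\int\epsilon^2\kappa$.

A compound Poisson variable whose nonzero jumps have total intensity $\zeta$ has no atom larger than $C\zeta^{-1/2}$, with $C$ universal. This follows from the Kolmogorov–Rogozin inequality (Ref. 23), after splitting the variable into many independent identically distributed parts.

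**(A5) Restricting a likelihood ratio.** Let $Z_n$ be uniformly integrable likelihood ratios. Suppose that $Z_n=\Phi_n+o_P(1)$, where $\Phi_n\ge0$ is $\mathcal A_n$-measurable. Then the likelihood ratio on $\mathcal A_n$ satisfies $\mathbb E[Z_n\mid\mathcal A_n]=\Phi_n+o_P(1)$. Indeed, $\Phi_n$ is tight, and $\limsup_n\mathbb E|Z_n-\Phi_n\wedge M|\to0$ as $M\to\infty$. Also, changing both measures by $o(1)$ in total variation changes their likelihood ratio by $o_P(1)$.
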